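# A Linear Time $(1/2+\Omega(\sqrt{\log n/n}))$-Approximation for Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Unconstrained Submodular Maximization one seeks a subset of an $n$-element ground set that maximizes a non-negative submodular function. Buchbinder, Feldman, Naor and Schwartz gave a randomized linear time $(1/2)$-approximation. The hardness construction of Feige, Mirrokni and Vondrák limits every polynomial time algorithm to a ratio of $1/2+O(\sqrt{\log n/n})$. We give a randomized linear time algorithm with ratio $1/2+\Omega(\sqrt{\log n/n})$. Thus, up to a constant factor, linear time suffices for the largest advantage over $1/2$ that polynomial time allows. The algorithm amplifies the accidental correlation between a single random set and an optimal solution.**

***Keywords*—Submodular Functions, Approximation Algorithms, Linear Time Algorithms**

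## I. Introduction

Submodular functions model diminishing returns, and they include cut functions, coverage functions and matroid rank functions. Formally, $f:2^{\mathcal N}\to\mathbb R^+$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. In Unconstrained Submodular Maximization (USM) such a function is accessed through a value oracle, and the task is to find a set of maximum value. We write $n=|\mathcal N|$.

Feige et al. [9] obtained the first constant factor approximations for USM. Buchbinder et al. [4] later reached the ratio $1/2$ in linear time with their randomized *double greedy* algorithm. No larger constant is possible with subexponentially many queries [9].

These two bounds do not quite meet. The hard instances of [9] hide an optimal set from every query whose correlation with it is below a threshold. To defeat polynomially many queries the threshold must have order $\sqrt{\log n/n}$, and the hardness ratio exceeds $1/2$ by that order. We show that this additional term can be obtained on every instance, in linear time.

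### A. Our Results

**Theorem I.1.** *There are an absolute constant $c>0$ and a randomized linear time algorithm for USM whose output $S$ satisfies*
$$\mathbb E[f(S)]\ \ge\ \Big(\frac12+c\sqrt{\frac{\ln n}{n}}\Big)\max_{D\subseteq\mathcal N}f(D).$$

As in [4], linear time means $O(n)$ oracle queries and $O(n)$ further operations, where arithmetic and sampling have unit cost. The time bound holds on every run, and the approximation guarantee holds in expectation. Theorem I.1 therefore improves the main theorem of [4] in the same model. We make no attempt to optimize $c$.

The order of the improvement is optimal even among polynomial time algorithms. The following bound is the construction of [9] with its parameters made explicit.

**Theorem I.2.** *A randomized algorithm for USM that makes at most $q$ queries has approximation ratio at most $1/2+O(\sqrt{\log(n+q)/n})$.*

Repeating double greedy does not give Theorem I.1. Section III-A exhibits an instance on which $n^{\Omega(1)}$ repetitions would be needed.

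### B. Techniques

Let $\varepsilon$ be a small constant times $\sqrt{\log n/n}$. A random set has correlation $\varepsilon$ with an optimal set $O$ with probability $n^{-\gamma}$, for a small constant $\gamma$. Linear time allows us to compute all marginals at only a constant number of random sets. To gain $\varepsilon$ in expectation, we must therefore turn a correlation of $\varepsilon$ into a gain of $n^\gamma\varepsilon$.

Our basic tool is a double greedy algorithm with a bias vector, which gains over $1/2$ when the bias is correlated with $O$ and has small norm. We run it with a constant number of biases, generate a few other solutions, and output the best.

Suppose the expected advantage of this output over $1/2$ is only $\theta$. We first show that, up to an error of $O(\theta)$, the function behaves like the cut function of a bipartite graph with sides $O$ and $\mathcal N\setminus O$. The linear dependence on $\theta$ is essential. Next, we use this structure to show that the marginals at a random set carry little noise. Finally, if $\theta$ is much smaller than $\varepsilon$, then a correlation of $\varepsilon$ shows up in these marginals. Since their noise is small, they can be multiplied by $n^{1/10}$ and used as a bias.

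### C. Related Work

Work following [4] improved other aspects of the algorithm while keeping a worst case ratio of at most $1/2$. Buchbinder and Feldman [3] derandomized it using $O(n^2)$ queries. Algorithms with few adaptive rounds appear in [6], [7], [8], and non-adaptive algorithms in [10].

Closest to our work is a result of Li et al. [13]: if a uniformly random set achieves a ratio of at most $1/2-\delta$, then a variant of double greedy achieves $1/2+\Omega(\delta^2)$. This gives no improvement when a random set achieves $1/2$, as it does on the hard instances.

Several of our ingredients have earlier sources. The potential in Lemma II.1 is that of [4]. Refinements of its analysis that keep the slack or allow other probabilities appear in [7], [13], [14], and double greedy with an added linear term is studied in [2]. Line 4 of Algorithm 2 is the sweep of Iyer et al. [12], analyzed by Graur et al. [10], who also use inequalities like those behind (3) below. Line 6 adapts the resampling idea of Shearer [15] for cuts in triangle-free graphs; see also [1].

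## II. A Biased Double Greedy Algorithm

Fix an optimal set $O$. The case $f\equiv0$ is trivial, so we scale $f$ to have $f(O)=1$. Let $o_u=1$ for $u\in O$ and $o_u=-1$ otherwise. Write
$$g_u(S)=f(S\cup\{u\})-f(S\setminus\{u\}).$$
This quantity is non-increasing in $S$ and does not depend on whether $u\in S$. For real $z$, let $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$, and let $[z]_r$ be the point of $[-r,r]$ nearest to $z$. We set $0/0=0$.

> **Algorithm 1:** BiasedDG$(X,Y,w)$, for $X\subseteq Y$ and $w\in\mathbb R^{\mathcal N}$
>
> 1. For each $u\in Y\setminus X$, in a given order:
>    - Let $a=g_u(X)$, $b=-g_u(Y)$, $z=a-b+w_u$ and $x=z/\max\{a+b,|z|\}$.
>    - With probability $(1+x)/2$ add $u$ to $X$. Otherwise remove $u$ from $Y$.
> 2. Return $X$.

For $w=0$ this is the algorithm of [4], up to tie breaking.

**Lemma II.1.** *Let $\kappa_u$ be numbers, fixed before the run, such that $|w_u|\le\kappa_u\le|a|+|b|$ whenever $u$ is processed. Then the output $S$ of BiasedDG$(X,Y,w)$ satisfies*
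$$4\,\mathbb E f(S)\ge f(X)+f(Y)+2f((O\cup X)\cap Y)+\sum_{u\in Y\setminus X}\Big(\frac{o_uw_u}{2}-\frac{w_u^2}{4\kappa_u}\Big).$$

A random partition supplies suitable numbers $\kappa_u$. Give each element $u$ an independent uniform *label* $\ell(u)\in[24]=\{1,\dots,24\}$. Let $P_l$ be the set of elements with label $l$, let $P_\Lambda=\bigcup_{l\in\Lambda}P_l$, and let $R_j=P_1\cup\dots\cup P_j$. If $W$ is a fixed set and each $\xi_u$ is independent of $\ell(u)$, then
$$\mathbb E\sum_{u\in W\cap P_l}\xi_u=\frac1{24}\,\mathbb E\sum_{u\in W}\xi_u.\tag{1}$$

For $\Lambda\subseteq[24]$ with $|\Lambda|\ge2$, define
$$\kappa^\Lambda_u=\max_{l\in\Lambda}\ \max\{g_u(P_l),\,-g_u(\mathcal N\setminus P_l)\},$$
and let $l^*(u)$ be the least maximizing label. Neither depends on $\ell(u)$. By submodularity,
$$|g_u(S)|\le\kappa_u^\Lambda\quad\text{whenever }P_l\subseteq S\subseteq\mathcal N\setminus P_{l'}\text{ for some }l,l'\in\Lambda.\tag{2}$$

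The procedure Test$(w,\Lambda)$ produces a set $S_l$ for each $l\in\Lambda$. It runs Algorithm 1 from $(\emptyset,\mathcal N)$, processing $P_l$ first. The bias of $u$ in this run is $w_u$ if $\ell(u)=l^*(u)=l$, and is $0$ otherwise.

**Lemma II.2.** *Consider any joint distribution of the labels and $w$ in which $|w_u|\le\kappa_u^\Lambda$ for all $u$. Suppose that, given $u\in P_\Lambda$, the label $\ell(u)$ is uniform in $\Lambda$ and independent of the pair consisting of $w_u$ and the other labels. Then*
$$\mathbb E\sum_{u\in P_\Lambda}\Big(o_uw_u-\frac{w_u^2}{2\kappa^\Lambda_u}\Big)\le8|\Lambda|\sum_{l\in\Lambda}\Big(\mathbb Ef(S_l)-\frac12\Big).$$

We derive this from Lemma II.1, and then prove Lemma II.1.

*Proof of Lemma II.2:* When run $l$ processes $u\in P_l$, we have $X\subseteq P_l$ and $Y\supseteq\mathcal N\setminus P_l$. Hence $a\ge g_u(P_l)$ and $b\ge-g_u(\mathcal N\setminus P_l)$, so $|a|+|b|\ge\kappa_u^\Lambda$ if $l=l^*(u)$. Apply Lemma II.1 with $\kappa_u=\kappa_u^\Lambda$ for these elements and $\kappa_u=0$ for the rest, and sum over $l$. An element of $P_\Lambda$ contributes when $\ell(u)=l^*(u)$, which has conditional probability $1/|\Lambda|$. ∎

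*Proof of Lemma II.1:* The potential $f(X)+f(Y)+2f((O\cup X)\cap Y)$ ends at $4f(S)$. Consider the step that processes $u$. Put $s=a+b\ge0$ and $d=a-b$, so that $|a|+|b|=\max\{s,|d|\}$.

The expected increase of $f(X)+f(Y)$ is $(s+xd)/2$. If $u\in O$, then $f((O\cup X)\cap Y)$ changes only when $u$ is removed, and it then drops by at most $a$. If $u\notin O$, it changes only when $u$ is added, and it then drops by at most $b$. In both cases the expected increase of the potential is at least
$$I=xd+o_u(xs-d)/2.$$
We show that $I\ge o_uw_u/2-w_u^2/(4\kappa_u)$.

*Case 1 ($|z|\le s$):* Here $xs=z$, so $I=xd+o_uw_u/2$. If $|d|\ge s$, then $|w_u|\le|d|$, and so $xd\ge0$. Otherwise $s\ge\kappa_u$ and $xd=d(d+w_u)/s\ge-w_u^2/(4s)$.

*Case 2 ($z>s$):* Here $x=1$. Also $d\ge0$, since otherwise $w_u>s+|d|$. Therefore
$$I=\frac{o_uw_u}2+d-\frac{o_u(z-s)}2\ge\frac{o_uw_u}2+\frac{d+s-w_u}2\ge\frac{o_uw_u}2.$$

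*Case 3 ($z<-s$):* Negating $d$, $w_u$, $x$ and $o_u$ turns this into Case 2. ∎

## III. A Randomized $(1/2+\Omega(\sqrt{\log n/n}))$-Approximation Algorithm

The algorithm uses $\eta=n^{-1/10}$ and an absolute constant $\lambda\in(0,1/2]$, which is fixed in Lemma IV.2. Write $\kappa_u=\kappa_u^{[24]}$ and $\kappa_u^*=\kappa_u^{\{1,24\}}$. We name the following unions of parts:
$$H=P_{\{7,\dots,10\}},\qquad H'=P_{\{15,\dots,18\}},\qquad Z=P_{\{13,14\}},$$
$$A=R_6\cup P_{\{19,\dots,23\}}\cup P_{11},\qquad A'=R_6\cup P_{\{19,\dots,23\}}\cup P_{12}.$$
Every set returned by BiasedDG or Test below is a *candidate*.

> **Algorithm 2:** AmplifiedUSM$(f,\mathcal N)$
>
> 1. Run BiasedDG$(\emptyset,\mathcal N,0)$. Independently, draw the labels.
> 2. For $j=1,\dots,12$, run BiasedDG$(R_j,R_{24-j},0)$, and run Test$(w,[24])$ with $w_u=\lambda(g_u(R_j)+g_u(R_{24-j}))$.
> 3. Run Test$(w,[24])$ with $w_u=-g_u(R_{12})\,|g_u(R_{12})|/\kappa_u$.
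> 4. Order each of $P_{12},P_{13}$ uniformly at random, and let $\pi(u)$ be the set of predecessors of $u$ in its part. Add the candidates
> $R_{12}\cup\{u\in P_{13}:g_u(R_{12}\cup\pi(u))>0\}$ and
> $R_{12}\setminus\{u\in P_{12}:g_u(R_{12}\setminus\pi(u))<0\}$.
> 5. For all $u$, let $\Delta_u=g_u(A)-g_u(A')$ and $\psi_u=[\Delta_u/(\eta^2\kappa_u^*)]_1$.
> 6. Let $B$ contain each $u\in Z$ independently with probability $(1+\eta\psi_u)/2$. Add the candidates $T=R_{10}\cup P_{11}\cup B$ and $T'=R_{10}\cup P_{12}\cup(Z\setminus B)$. Run Test$(h/4,\{7,\dots,10,15,\dots,18\})$, where
> $h_u=g_u(T)+g_u(T')-g_u(R_{12})-g_u(R_{10}\cup Z)$.
> 7. Run Test$(w,\{1,24\})$ with $w_u=\eta\kappa_u^*\psi_u$.
> 8. Return the candidate of largest value.

Algorithm 2 makes a constant number of passes over $\mathcal N$. In each pass, every queried set is obtained from a maintained set by at most one insertion or deletion. Hence it runs in linear time.

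Define $\theta$ by letting $1/2+\theta$ be the expected value of the output. The candidate of line 1 has expected value at least $1/2$ and is independent of the others. Thus $\theta\ge0$, and by Jensen's inequality every other candidate $S$ satisfies
$$\mathbb E\,(f(S)-1/2)^+\le\theta.$$
In particular, the right side of Lemma II.2 is $O(\theta)$ for every call to Test. Throughout the analysis, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

The analysis also uses a second distribution of the labels. For an integer $m$, obtain $\mathcal D_m$ from the uniform distribution by moving each element of $P_{11}\setminus O$ to $P_{13}$ independently with probability $1/m^2$. This makes $A$ slightly correlated with $O$. The key lemma says that line 7 amplifies this correlation by a factor of $1/\eta$.

**Lemma III.1.** *There is an absolute constant $c_1\in(0,1]$ such that the following holds for all sufficiently large $n$ and all integers $m\in[n^{1/4}/\ln n,\ n^{1/4}]$. If $\theta\le c_1/m^2$, then one of the two candidates $S$ of line 7 satisfies*
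$$\mathbb E_{\mathcal D_m}f(S)\ge\frac12+\Omega\Big(\frac1{\eta m^2}\Big).$$

The lemma is proved in Sections IV and V. We first deduce the theorem from it.

*Proof of Theorem I.1:* Exhaustive search handles $n$ below any fixed constant, so assume $n$ is large. Let $m=\lceil(n/(c_2\ln n))^{1/4}\rceil$ for a small constant $c_2>0$, and let $\varepsilon=1/m^2$. Then $\varepsilon=\Theta(\sqrt{\ln n/n})$, so it suffices to rule out $\theta\le c_1\varepsilon$.

Let $L$ be the likelihood ratio of $\mathcal D_m$ with respect to the uniform labels. It is a product of independent factors, one for each $u\notin O$. The factor is $1-\varepsilon$ for label 11, $1+\varepsilon$ for label 13, and $1$ otherwise. For small enough $c_2$,
$$\mathbb EL^{20}\le(1+O(\varepsilon^2))^n\le n^{1/2}.$$

Suppose $\theta\le c_1\varepsilon$. Let $S$ be the candidate given by Lemma III.1, and let $V=(f(S)-1/2)^+\in[0,1]$. Hölder's inequality and $\varepsilon\ge n^{-1/2}$ give
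$$\Omega(\varepsilon n^{1/10})\le\mathbb E[LV]\le(\mathbb EL^{20})^{1/20}(\mathbb EV)^{19/20}\le n^{1/40}\varepsilon^{19/20}\le\varepsilon n^{1/20}.$$
This is impossible for large $n$. ∎

### A. Tight Example

*Proof of Theorem I.2:* We follow [9]. Assume $n$ is even, since otherwise one element can be made a dummy. Let $\tau=\sqrt{2n\ln(2n(q+1))}$. The claim is trivial unless $\tau\le n/4$. For a uniformly random set $J$ of size $n/2$, define
$$f_J(S)=|S|(n-|S|)+\Big(\big(\big||S\cap J|-|S\setminus J|\big|-\tau\big)^+\Big)^2.$$
The mixed second differences of the first term equal $-2$, and those of the second are at most $2$. So $f_J$ is non-negative and submodular. Its maximum is at least $f_J(J)\ge n^2/2-n\tau$.

Fix the algorithm's coins and run it on $|S|(n-|S|)$. By Hoeffding's inequality for sampling without replacement [11], the second term of $f_J$ is non-zero on a fixed set with probability at most $2e^{-\tau^2/(2n)}$. With probability at least $1-1/n$, it therefore vanishes on all the queries and on the output. In that event the run on $f_J$ is identical, and its output has value at most $n^2/4$. Hence the expected ratio is at most $1/2+O(\tau/n)$ for some $J$. ∎

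To see why repetition is not enough, consider the cut function of $K_{n/2,n/2}$, with one side ordered before the other. Double greedy decides the first side by fair coins and then completes the cut optimally. If it accepts $k$ elements of the first side, its ratio is $1/2+|2k/n-1/2|$. The best of $r$ independent runs in this order thus has expected ratio $1/2+O(\sqrt{\log(2r)/n})$.

## IV. The Structure of Instances with Small Advantage

This section shows that the marginals of $O$ are nearly affine functions of the choices made outside $O$, and vice versa. We often use the following *duality*: replacing $f(S)$ by $f(\mathcal N\setminus S)$ exchanges the roles of $O$ and $\mathcal N\setminus O$.

Let $\Phi(x,y)$ be the expected value of $f$ when elements are chosen independently, with probability $x$ in $O$ and $y$ outside $O$. Let $F(t)=\Phi(t,t)$. The expected value of a submodular function under independent sampling is concave along every non-negative direction of the probability vector [5]. In particular, $\Phi$ is concave in each variable, $\Phi(t,0)\ge t$, and $\Phi(1,t)\ge1-t$.

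For $X\subseteq Y$, let $[X,Y]$ be the family of sets between $X$ and $Y$, and let
$$\omega(X,Y)=\max\{f(D)+f(D')-f(X)-f(Y):D\cap D'=X,\ D\cup D'=Y\}.$$
For a set $C$, define four non-negative quantities:
$$\operatorname{up}(C)=f(C)+\sum_{u\in O\setminus C}g_u(C)-f(C\cup O),$$
$$\operatorname{dn}(C)=f(C)-\sum_{u\in C\setminus O}g_u(C)-f(C\cap O),$$
$$\rho(C)=\max_{X\in[C\cap O,\,O]}\omega(X,X\cup C),\qquad\bar\rho(C)=\max_{Y\in[O,\,C\cup O]}\omega(Y\cap C,Y).$$
Duality exchanges $\operatorname{up}$ with $\operatorname{dn}$, and $\rho$ with $\bar\rho$.

A random set is *regular of level $j$*, for $1\le j\le23$, if it is distributed as $R_j$. A *block set* has the form $(P_\Lambda\cap O)\cup(P_{\Lambda'}\setminus O)$, where $\Lambda$ and $\Lambda'$ are fixed, have the same size, contain 1 and omit 24. Block sets are regular.

We first bound everything in terms of an auxiliary parameter $\sigma$, where
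$$\sigma_j=\mathbb E\sum_uo_u\big(g_u(R_j)+g_u(R_{24-j})\big),\qquad\sigma=\theta+\max_{1\le j\le12}\sigma_j^+.$$

**Lemma IV.1.** *The following hold, with constants that do not depend on $\lambda$.*

*(a) Let $C$ be regular of level $j$, and let $t=j/24$. Then $\mathbb E\operatorname{up}(C)$, $\mathbb E\operatorname{dn}(C)$, $\Phi(t,0)-t$, $\Phi(1,t)-(1-t)$ and $|F(1/2)-1/2|$ are $O(\sigma)$. So is $\mathbb E\rho(C)$ if $j\ge2$, and so is $\mathbb E\bar\rho(C)$ if $j\le22$.*

*(b) Let $D_1,\dots,D_4$ be block sets such that $\mathbf 1_{D_1}+\mathbf 1_{D_2}=\mathbf 1_{D_3}+\mathbf 1_{D_4}$ always holds on $\mathcal N\setminus O$. Then*
$$\mathbb E\sum_{u\in O}|g_u(D_1)+g_u(D_2)-g_u(D_3)-g_u(D_4)|=O(\sigma).$$
*The same holds with $O$ and $\mathcal N\setminus O$ exchanged.*

*(c) The quantity $Q=\mathbb E\sum_ug_u(R_{12})^2/\kappa_u$ is $O(\sigma)$.*

These bounds imply that $\sigma$ itself is small.

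**Lemma IV.2.** *For a suitable absolute constant $\lambda$, we have $\sigma=O(\theta)$.*

*Proof:* Fix $j\le12$ and let $C=R_j\cup(R_{24-j}\setminus R_{12})$. Write
$$g_u(R_j)+g_u(R_{24-j})=g_u(R_{12})+g_u(C)+\xi_u.$$
Part (b) gives $\mathbb E\sum_u|\xi_u|=O(\sigma)$, and (2) gives $|\xi_u|\le4\kappa_u$. Since $\kappa_u$ is invariant under permutations of the labels, part (c) also applies to $C$. Hence, for an absolute constant $c_0\ge1$,
$$\mathbb E\sum_u\frac{(g_u(R_j)+g_u(R_{24-j}))^2}{\kappa_u}\le2c_0\sigma.$$
Lemma II.2 for line 2 now gives $\lambda\sigma_j\le\lambda^2c_0\sigma+O(\theta)$. With $\lambda=1/(2c_0)$ we get $\sigma\le\sigma/2+O(\theta)$. ∎

### A. Nearly Affine Marginals

The proof of Lemma IV.1 uses three elementary facts. Here *affine* means affine in the indicator vector.

**(F1)** On $[X,Y]$ there is an affine function $\mu$, equal to $f$ at $X$ and $Y$, with $0\le f-\mu\le\omega(X,Y)$.

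To see this, order $Y\setminus X$ and give each element its marginal with respect to $X$ and its predecessors. Submodularity gives $\mu\le f$. For $D,D'$ as in the definition of $\omega$, the two values of $f-\mu$ sum to $f(D)+f(D')-f(X)-f(Y)$.

**(F2)** If $S$ is obtained from $X$ by adding each element of $Y\setminus X$ independently with probability $p$, then
$$p(1-p)\,\omega(X,Y)\le\mathbb Ef(S)-(1-p)f(X)-pf(Y)\le\omega(X,Y).$$

The upper bound follows from (F1). The lower bound is the sampling lemma of [9]: take a maximizing pair $D,D'$, and use concavity separately in the sampling probabilities of $D\setminus X$ and $D'\setminus X$.

**(F3)** On $[C,C\cup O]$, the function $S\mapsto f(C)+\sum_{u\in S\setminus C}g_u(C)-f(S)$ is non-decreasing and ranges from $0$ to $\operatorname{up}(C)$. Consequently $\omega\le\operatorname{up}(C)$ on every subinterval. Dually, on $[C\cap O,C]$ the function $f$ is within $\operatorname{dn}(C)$ of an affine function with coefficients $g_u(C)$, and $\omega\le\operatorname{dn}(C)$ on every subinterval.

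This follows directly from diminishing marginals.

**Lemma IV.3.** *Let $S_i$ be finitely many sets, and let $\alpha_i$ be reals with $\sum_i\alpha_i=0$. Put $\xi_u=\sum_i\alpha_ig_u(S_i)$.*

*If all $S_i\subseteq C$ and $\sum_i\alpha_i\mathbf 1_{S_i}$ vanishes outside $O$, then*
$$\sum_{u\in O\setminus C}\xi_u^-\le\rho(C)\sum_i|\alpha_i|+\sum_i\alpha_i^-\operatorname{up}(S_i).$$
*If all $S_i\supseteq C$ and $\sum_i\alpha_i\mathbf 1_{S_i}$ vanishes on $O$, then*
$$\sum_{u\in C\setminus O}\xi_u^+\le\bar\rho(C)\sum_i|\alpha_i|+\sum_i\alpha_i^-\operatorname{dn}(S_i).$$

*Proof:* The two statements are dual, so we prove the first. Let $W=\{u\in O\setminus C:\xi_u<0\}$. For $S\subseteq C$, let $\varphi(S)=f(O\cup S)-f((O\setminus W)\cup S)$. By (F1), $\varphi$ is within $\rho(C)$ of an affine function of $S\setminus O$. Thus $\sum_i\alpha_i\varphi(S_i)\ge-\rho(C)\sum_i|\alpha_i|$. By (F3),
$$0\le\sum_{u\in W}g_u(S_i)-\varphi(S_i)\le\operatorname{up}(S_i).$$
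Multiply by $\alpha_i$ and sum over $i$. ∎

### B. Proof of Lemma IV.1

*Proof of (a):* Define
$$e(t)=\frac{\mathbb E\operatorname{up}(R_j)+\Phi(1,t)-(1-t)}{1-t}+\frac{\mathbb E\operatorname{dn}(R_j)+\Phi(t,0)-t}{t}.$$
This dominates each of the first four quantities in (a). Expanding with (1),
$$e(t)=\frac{F(t)}{t(1-t)}-2+\mathbb E\sum_uo_ug_u(R_j).\tag{3}$$

Let $t\le1/2$. Lemma II.1 for the unbiased run of line 2 gives
$$2+4\theta\ge F(t)+F(1-t)+2\Phi(1-t,t).$$
Concavity in $y$ on $[0,1-t]$ and concavity in $x$ on $[t,1]$ give, respectively,
$$\Phi(1-t,t)\ge1-2t+\frac{tF(1-t)}{1-t},\qquad\Phi(1-t,t)\ge1-2t+\frac{tF(t)}{1-t}.$$
Together these yield $F(t)+F(1-t)\le4t(1-t)+4\theta$. By (3), $e(t)+e(1-t)\le\sigma_j+O(\theta)=O(\sigma)$. Moreover, $e(1/2)\ge0$ gives $F(1/2)\ge1/2-\sigma/8$, while $F(1/2)\le1/2+\theta$ because $R_{12}$ is a candidate.

We now bound $\rho$; the bound on $\bar\rho$ is dual. Let $j\ge2$, $C=R_j$ and $C'=R_{j-1}$. Given $C$, the set $C'$ keeps each element of $C$ independently with probability $p=(j-1)/j$. For $X\in[C\cap O,O]$, let
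$$\operatorname{gap}(X)=\mathbb E[f(X\cup C')\mid C]-(1-p)f(X)-pf(X\cup C).$$
By (F2), $\operatorname{gap}(X)\ge p(1-p)\,\omega(X,X\cup C)\ge0$.

Put $X'=(C\cap O)\cup(O\setminus X)$. Apply (F3) for $C'$ to the first term of $\operatorname{gap}$, and submodularity to the other two terms. This gives
$$\operatorname{gap}(X)+\operatorname{gap}(X')\le\operatorname{gap}(C\cap O)+\operatorname{gap}(O)+\mathbb E[\operatorname{up}(C')\mid C].$$
The right side does not depend on $X$, so it bounds $p(1-p)\rho(C)$. Its expectation is $O(\sigma)$, because $\operatorname{gap}(C\cap O)\le\operatorname{dn}(C)$ by (F2) and (F3), and
$$\mathbb E\operatorname{gap}(O)=\Phi(1,pt)-(1-p)-p\Phi(1,t)\le\Phi(1,pt)-(1-pt).\qquad∎$$

*Proof of (b):* Apply Lemma IV.3 with $C=R_{23}$ to the coefficients $(1,1,-1,-1)$ and to their negatives. By (a), the sum over $O\cap P_{24}$ has expectation $O(\sigma)$. Equation (1) extends this bound to $O$. For the dual statement use $C=R_1$. ∎

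*Proof of (c):* Write $Q=Q_++Q_-$, where $Q_+$ collects the terms with $o_ug_u(R_{12})>0$. Lemma II.2 for line 3 gives $Q_--Q_+-Q/2\le O(\theta)$, that is, $Q_-\le3Q_++O(\theta)$. So it suffices to bound $Q_+$.

Generate the order in line 4 by independent uniform times in $[0,1]$. Let $R^\tau$ consist of $R_{12}$ and the elements of $P_{13}$ with time less than $\tau$. By submodularity, the first candidate of line 4 has value at least
$$f(R_{12})+\sum_{u\in P_{13}}g_u(R_{12}\cup\pi(u))^+.$$
Taking expectations,
$$\frac1{24}\int_0^1\mathbb E\sum_ug_u(R^\tau)^+\,d\tau\le\frac12+\theta-F(1/2)=O(\sigma).\tag{4}$$

Condition on the labels, and let $\bar g_u(\tau)$ be the conditional mean of $g_u(R^\tau)$. The conditional mean of $\mathbf 1_{R^\tau}$ is $(1-\tau)\mathbf 1_{R_{12}}+\tau\mathbf 1_{R_{13}}$. Apply Lemma IV.3 with $C=R_{13}$, giving each outcome of $R^\tau$ its probability as its coefficient:
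$$\sum_{u\in O\setminus R_{13}}\big(\bar g_u(\tau)-(1-\tau)g_u(R_{12})-\tau g_u(R_{13})\big)^-\le2\rho(R_{13})+\operatorname{up}(R_{12})+\operatorname{up}(R_{13}).$$
By (2), $(1-\tau)g_u(R_{12})+\tau g_u(R_{13})\ge g_u(R_{12})-2\tau\kappa_u$. Combining these with (a) and (4),
$$\mathbb E\sum_{u\in O\setminus R_{13}}\frac{(g_u(R_{12})^+)^2}{4\kappa_u}=\mathbb E\sum_{u\in O\setminus R_{13}}\int_0^1\big(g_u(R_{12})-2\tau\kappa_u\big)^+d\tau=O(\sigma).$$
By (1), the contribution of $O$ to $Q_+$ is $O(\sigma)$. The dual argument, using the second candidate of line 4, bounds the contribution of $\mathcal N\setminus O$. ∎

From now on we use Lemma IV.1 with $\theta$ in place of $\sigma$, as Lemma IV.2 permits. Let $M_j=\mathbb E\sum_{u\in O}g_u(R_j)$.

**Corollary IV.4.**

*(a) $\mathbb E\sum_u|g_u(R_{12})|=O(\sqrt\theta)$.*

*(b) $\Phi(x,1/2)\ge1/2-O(\theta)$ for all $x\in[1/2,1]$.*

*(c) $|M_{12}|=O(\theta)$ and $M_{13}\le-1/12+O(\theta)$.*

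*Proof:* For $W\subseteq P_l$ we have $\sum_{u\in W}g_u(P_l)\le f(W)-f(\emptyset)\le1$. By (1), $\mathbb E\sum_ug_u(P_l)^+\le24$, and dually $\mathbb E\sum_ug_u(\mathcal N\setminus P_l)^-\le24$. Hence $\mathbb E\sum_u\kappa_u=O(1)$, and (a) follows from Lemma IV.1(c) by the Cauchy–Schwarz inequality.

Part (b) holds at $x=1/2$ and at $x=1$, and so it holds throughout by concavity.

For (c), let $t=j/24$. The definition of $\operatorname{up}$ and Lemma IV.1(a) give
$$(1-t)M_j=1-t-F(t)+O(\theta).$$
This settles $j=12$. For $j=13$, apply (F2) and (F3) on $[R_{13}\cap O,R_{13}]$ with $p=12/13$:
$$\Phi(t,1/2)\le\tfrac1{13}\Phi(t,0)+\tfrac{12}{13}F(t)+O(\theta)=\tfrac1{24}+\tfrac{12}{13}F(t)+O(\theta).$$
By (b), $F(t)\ge\frac{13}{12}(1-t)-O(\theta)$, as required. ∎

## V. Amplifying a Small Correlation

The last ingredient is a bound on the norm of $\psi$ under the uniform labels.

**Lemma V.1.** $\mathbb E\sum_u\kappa_u^*\psi_u^2=O(\theta/\eta^3)$.

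We first use this bound to prove the key lemma.

*Proof of Lemma III.1:* Start from uniform labels, and give every element an independent uniform pair in $[m]\times[m]$. Let $E_j$ be the set of elements of $P_{11}\setminus O$ with pair $(1,j)$. Moving $E_1$ to $P_{13}$ produces the distribution $\mathcal D_m$. This move replaces $A$ by $A\setminus E_1$ and leaves $A'$ and $\kappa^*$ unchanged. Define
$$r_u^j=g_u(A\setminus E_j)-g_u(A),\qquad\chi_u(z)=[z]_{\eta^2\kappa_u^*},\qquad\delta_u^j=\chi_u(\Delta_u+r_u^j)-\chi_u(\Delta_u).$$
Then $0\le\delta_u^j\le\min\{r_u^j,\,2\eta^2\kappa_u^*\}$. After the move, the bias of line 7 is
$$w_u=(\chi_u(\Delta_u)+\delta_u^1)/\eta.$$

Exchanging labels 11 and 12 shows that $\mathbb E\chi_u(\Delta_u)=0$. The second part of Lemma IV.3 with $C=R_1$, followed by (1), gives $\mathbb E\sum_{u\notin O}r_u^1=O(\theta)$. Hence, with $\Gamma=\mathbb E\sum_{u\in O}\delta_u^1$,
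$$\mathbb E\sum_uo_uw_u\ge(\Gamma-O(\theta))/\eta.\tag{5}$$
Since $\chi_u(\Delta_u)=\eta^2\kappa_u^*\psi_u$, Lemma V.1 gives
$$\mathbb E\sum_u\frac{w_u^2}{2\kappa_u^*}\le\eta^2\,\mathbb E\sum_u\kappa_u^*\psi_u^2+2\,\mathbb E\sum_u\delta_u^1\le O(\theta/\eta)+2\Gamma.\tag{6}$$

We now bound $\Gamma$ from below. Let $E_i'$ be the set of elements of $P_{12}\setminus O$ whose pair has first coordinate $i$, and let
$$D_i=\big(A\setminus(E_1\cup\dots\cup E_m)\big)\cup E_i'.$$
Each $D_i$ is regular of level 12. Put $\gamma_u=g_u(A)-g_u(A\cup P_{12})\in[0,2\kappa_u^*]$, and consider
$$\xi_u=\sum_{j=1}^mr_u^j-\frac{\gamma_u}m-\frac1m\sum_{i=1}^m\big(g_u(D_i)-g_u(A)\big).$$
This is a combination of marginals whose coefficients sum to zero and have total absolute value $O(m)$. The corresponding combination of indicator vectors vanishes. Only the regular sets $A$ and $D_i$ have negative coefficients. Thus Lemma IV.3 with $C=R_{23}$, followed by (1), gives $\mathbb E\sum_{u\in O}\xi_u^-=O(m\theta)$.

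Let $\zeta_u=\xi_u^-+|g_u(A)|+\frac1m\sum_i|g_u(D_i)|$. Then $\sum_jr_u^j\ge\gamma_u/m-\zeta_u$, and by Corollary IV.4(a),
$$\mathbb E\sum_{u\in O}\zeta_u=O(m\theta+\sqrt\theta).$$
We claim that
$$\sum_j\delta_u^j\ge\frac{\gamma_u-4|\Delta_u|/\eta^2}m-\zeta_u.\tag{7}$$
If $|\Delta_u|>\eta^2\kappa_u^*/2$, the right side is non-positive. Otherwise $\delta_u^j\ge\min\{r_u^j,\eta^2\kappa_u^*/2\}$ for each $j$, and so
$$\sum_j\delta_u^j\ge\min\Big\{\sum_jr_u^j,\ \eta^2\kappa_u^*/2\Big\}.$$
For large $n$ we have $m\ge4/\eta^2$, so $\eta^2\kappa_u^*/2\ge\gamma_u/m$. This proves (7).

Sum (7) over $u\in O$ and take expectations. By symmetry in $j$, the left side becomes $m\Gamma$. Corollary IV.4 gives $\mathbb E\sum_{u\in O}\gamma_u=M_{12}-M_{13}\ge1/12-O(\theta)$ and $\mathbb E\sum_u|\Delta_u|=O(\sqrt\theta)$. Therefore
$$m^2\Gamma\ge\frac1{12}-O\big(\sqrt\theta/\eta^2+m^2\theta+m\sqrt\theta\big).$$
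Here $m^2\theta\le c_1$ and $\sqrt\theta/\eta^2\le n^{1/5}/m=o(1)$. For small $c_1$ and large $n$ we get $\Gamma\ge1/(24m^2)$, and then (5) and (6) give
$$\mathbb E\sum_u\Big(o_uw_u-\frac{w_u^2}{2\kappa_u^*}\Big)\ge\frac{\Gamma}{2\eta}.$$

Under $\mathcal D_m$ the labels are still independent, and labels 1 and 24 each still have probability $1/24$. Restricting the last sum to $P_{\{1,24\}}$ therefore divides its expectation by 12. Lemma II.2, applied under $\mathcal D_m$, completes the proof. ∎

It remains to prove Lemma V.1. The idea is that line 6 gains from the correlation between $\psi$ and $\Delta$, while the bipartite structure cancels the interactions within $Z$.

*Proof of Lemma V.1:* Let $W=H'\cap O$. We bound $\mathbb E[f(T\cup W)+f(T'\cup W)]$ from above and from below.

*Step 1 (upper bound).* The four sets in the definition of $h$ contain $H$ and avoid $H'$, and
$$\mathbf 1_T+\mathbf 1_{T'}=\mathbf 1_{R_{12}}+\mathbf 1_{R_{10}\cup Z}.$$
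The two sets with negative coefficients are regular. Apply the two parts of Lemma IV.3 with $C=\mathcal N\setminus H'$ and $C=H$, respectively. They show that the sum of $(o_uh_u)^-$ over $(H'\cap O)\cup(H\setminus O)$ has expectation $O(\theta)$.

Neither $\psi$ nor $B$ depends on how $H\cup H'$ is divided among its eight labels. Hence, given $u\in H\cup H'$, the label of $u$ is uniform and independent of $h_u$ and the other labels. It follows that $\mathbb E\sum_{u\in H\cup H'}(o_uh_u)^-=O(\theta)$, and that Lemma II.2 applies to line 6.

By (2), each summand in that lemma is at least
$$o_uh_u/4-|h_u|/8=|h_u|/8-(o_uh_u)^-/2.$$
Thus $\mathbb E\sum_{u\in H\cup H'}|h_u|=O(\theta)$. By submodularity,
$$f(T\cup W)+f(T'\cup W)\le f(T)+f(T')+\sum_{u\in W}\big(h_u+g_u(R_{12})+g_u(R_{10}\cup Z)\big).$$
Since $T$ and $T'$ are candidates, (1) and Corollary IV.4(c) give
$$\mathbb E[f(T\cup W)+f(T'\cup W)]\le1+O(\theta).\tag{8}$$

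*Step 2 (a bilinear expansion).* Fix the labels and let $U=P_{\{11,\dots,14\}}$. For $p\in[-1,1]^U$, let $G(p)$ be the expected value of $f$ when each $u\in U$ is added to $R_{10}\cup W$ independently with probability $(1+p_u)/2$.

All these sets lie in $[C\cap O,C\cup O]$ for the level 14 block set
$$C=((R_{10}\cup H')\cap O)\cup(R_{14}\setminus O).$$
Put $\rho^*=\rho(C)+\bar\rho(C)$, so that $\mathbb E\rho^*=O(\theta)$. By (F1), if the coordinates in $O$ are fixed, then $G$ is within $\rho^*$ of an affine function of the other coordinates, and vice versa.

Let $p_O$ and $p_{\bar O}$ agree with $p$ on $O$ and on $\mathcal N\setminus O$, respectively, and vanish elsewhere. Define
$$\beta(p,q)=G(p_O+q_{\bar O})-G(p_O)-G(q_{\bar O})+G(0).$$
When either argument is fixed, $\beta$ is within $O(\rho^*)$ of a linear function of the other. By (2), its partial derivatives in coordinate $u$ have absolute value at most $\kappa_u^*$.

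Let $v=\mathbf 1_{P_{11}}-\mathbf 1_{P_{12}}$, and let $y$ equal $\psi$ on $Z$ and $0$ elsewhere. Given the labels, the expected values of $f(T\cup W)$ and $f(T'\cup W)$ are $G(v+\eta y)$ and $G(-v-\eta y)$. Their average equals
$$G(0)+\beta(v,v)+\eta\big(\beta(y,v)+\beta(v,y)\big)+\eta^2\beta(y,y)+O(\rho^*).\tag{9}$$
By Corollary IV.4(b), $\mathbb EG(0)=\Phi(2/3,1/2)\ge1/2-O(\theta)$.

*Step 3 (the terms $\beta(v,v)$ and $\beta(y,y)$).* Exchange labels 11 and 12 on the elements of $O$ only. This preserves the distribution of the labels and leaves $G$, $Z$, $\rho^*$ and $\kappa^*$ unchanged. It negates $v_O$, so
$$2\,\mathbb E\beta(v,v)=\mathbb E[\beta(v,v)+\beta(-v,v)]=O(\theta).$$

Let $\tilde\Delta$ and $\tilde y$ be the values of $\Delta$ and $y$ after the exchange. Outside $O$ the exchange leaves $A$ and $A'$ unchanged, and inside $O$ it swaps them. The two statements of Lemma IV.1(b) therefore give $\mathbb E\sum_u|\tilde\Delta_u-o_u\Delta_u|=O(\theta)$. Also,
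$$|\beta(\tilde y,\tilde y)-\beta(y,-y)|\le\sum_{u\in Z}\kappa_u^*|\tilde y_u-o_uy_u|\le\eta^{-2}\sum_u|\tilde\Delta_u-o_u\Delta_u|.$$
Since $\mathbb E\beta(\tilde y,\tilde y)=\mathbb E\beta(y,y)$ and $\beta(y,-y)=-\beta(y,y)+O(\rho^*)$, we obtain $\eta^2|\mathbb E\beta(y,y)|=O(\theta)$.

*Step 4 (the mixed terms).* Approximate linearity gives
$$2\beta(y,v)=\beta(y,v-\mathbf 1_Z)-\beta(y,-v-\mathbf 1_Z)+O(\rho^*).$$
The terms $G(y_O)$ and $G(0)$ cancel in this difference. For $l\in\{11,12\}$, consider the block set
$$C_l=((R_{10}\cup P_{15})\cap O)\cup((R_{10}\cup P_l)\setminus O).$$
The remaining terms of the first $\beta$ involve only sets in $[C_{11},C_{11}\cup O]$. Those of the second involve only sets in $[C_{12},C_{12}\cup O]$. By (F3),
$$\beta(y,v)=\frac14\sum_{u\in Z\cap O}\psi_u\big(g_u(C_{11})-g_u(C_{12})\big)+O\big(\rho^*+\operatorname{up}(C_{11})+\operatorname{up}(C_{12})\big).$$
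By Lemma IV.1(b), replacing $g_u(C_{11})-g_u(C_{12})$ by $\Delta_u$ changes the expectation by $O(\theta)$.

For $\beta(v,y)$, expand in the first argument in the same way, and use the block sets
$$C_l'=((R_{10}\cup H'\cup P_l)\cap O)\cup(R_{15}\setminus O).$$
The sets involved now lie in $[C_l'\cap O,C_l']$. The dual parts of (F3) and Lemma IV.1(b) give
$$\mathbb E\beta(v,y)=\frac14\,\mathbb E\sum_{u\in Z\setminus O}\psi_u\Delta_u+O(\theta).$$
Adding the two estimates and using (1),
$$\mathbb E[\beta(y,v)+\beta(v,y)]=\frac1{48}\,\mathbb E\sum_u\psi_u\Delta_u+O(\theta).$$

Substituting Steps 3 and 4 into (9) and comparing with (8), we get $\eta\,\mathbb E\sum_u\psi_u\Delta_u=O(\theta)$. The definition of $\psi$ gives $\psi_u\Delta_u\ge\eta^2\kappa_u^*\psi_u^2$, and the lemma follows. ∎
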